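# Gap functions and the solvability of strongly monotone problems in arbitrary Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove that a maximal monotone operator which is strongly monotone is surjective, in every real Banach space and with no assumption on its domain. The same holds for maximal monotone operators that are uniformly monotone with modulus $\omega$, provided that $\limsup_{t\downarrow0}\omega(t)/t^3=+\infty$ or that the space is weakly sequentially complete. The condition on $\omega$ cannot be weakened in any space containing $c_0$. Rockafellar's sum theorem holds without reflexivity when one summand is such an operator. The proofs rest on a many-point error bound for the dual gap function. As applications, a variational inequality with a continuous strongly monotone map on a nonempty closed convex subset of any Banach space has a unique solution, the square root of its regularized gap function has an error bound, and a simplicial decomposition method converges in norm.

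**Keywords** Variational inequality problem · Maximal monotone operator · Nonreflexive Banach space · Gap function · Error bound

**Mathematics Subject Classification** 47H05 · 49J40 · 46B10 · 90C33

## 1 Introduction

In what follows $X$ is a real Banach space with dual $X^*$, $P$ is a nonempty closed convex subset of $X$, and $F$ maps $P$ into $X^*$. The variational inequality problem VIP$(F,P)$ asks for $x^*\in P$ such that

$$\langle F(x^*),x-x^*\rangle\ge0\quad\forall x\in P.\tag{1}$$

With $N_P$ denoting the normal cone, this is the case $A=F+N_P$ of the inclusion $0\in A(x^*)$. Here $A\subset X\times X^*$ is a set-valued operator, identified with its graph. A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. The operator $A$ is *uniformly monotone* with modulus $\omega$ if

$$\langle y-y',x-x'\rangle\ge\omega(\|x-x'\|)\quad\forall (x,y),(x',y')\in A,\tag{2}$$

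and *strongly monotone* if this holds with $\omega(t)=\lambda t^2$ for some $\lambda>0$.

A standard merit function for (1) is Fukushima's regularized gap function [7],

$$f_\gamma(\tau):=\sup_{x\in P}\Big\{\langle F(\tau),\tau-x\rangle-\frac\gamma2\|x-\tau\|^2\Big\},\quad \tau\in P,\ \gamma>0.\tag{3}$$

For $X=\mathbb R^n$ and a locally Lipschitz, strongly monotone $F$, Ng and Tan [18] proved the error bound

$$\min\Big\{\frac{\sqrt\lambda}{2},\frac{\lambda}{\sqrt{2\gamma}}\Big\}\,\|\tau-x^*\|\le\sqrt{f_\gamma(\tau)}\quad\forall\tau\in P\tag{4}$$

and used it to certify the iterates of a descent method. The constant in (4) involves neither the dimension nor a Lipschitz constant. One may therefore ask whether strong monotonicity supports such a theory in every Banach space. The inequality is easy once $x^*$ is available, and the real question is whether $x^*$ exists.

In reflexive spaces, existence is the classical theorem of Minty [17], Browder [2], Hartman and Stampacchia [11] and Rockafellar [21]. It requires only coercivity, because bounded sets are relatively weakly compact. Without reflexivity it fails: Gossez [9] found a coercive maximal monotone operator on $\ell_1$ whose range is not even dense. The positive results known to us assume further structure. The operator is the subdifferential of a uniformly convex function [25, Sect. 3.5], or it is of dense type [8], or weak\* compactness is supplied by a complementary system, as in [14]. We show that no such structure is needed under the following hypothesis, which covers every maximal monotone operator that is strongly monotone.

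**Assumption 1** *The operator $A$ is maximal monotone and satisfies (2), and at least one of the following holds:*

(a) $\limsup_{t\downarrow0}\omega(t)/t^3=+\infty$;

(b) *$X$ is weakly sequentially complete (for example, $X=L^1$).*

Our main result, Theorem 2, says that such an $A$ maps onto $X^*$. More generally, $A+B$ is surjective and maximal monotone for every maximal monotone $B$ with $\operatorname{dom}A\cap\operatorname{int}\operatorname{dom}B\neq\emptyset$. If $\omega$ violates (a), surjectivity can fail in every space containing $c_0$ (Theorem 4).

It is essential that nothing is assumed about $\operatorname{dom}A$. Under Assumption 1 the domain has empty interior whenever $X$ is nonreflexive (Corollary 1), as for the subdifferential of relative entropy on the probability densities in $L^1$. Thus there is no convex set, given in advance, on which $A$ is defined and bounded. We work instead with the dual gap function. Applying maximality along a Cholesky factorization gives an error bound for this function at many points simultaneously, and that bound forces its level sets to be weakly compact.

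Several ingredients have earlier sources. The many-point bound has the form of Ball's Markov cotype inequality [1]. Reversible Markov chains are also known to detect nonreflexivity through Markov type [19], although we do not use that result. Applying Ramsey's theorem to sequences in nonreflexive spaces goes back to Brunel and Sucheston [3]. Our final duality argument follows the approach of Simons and Zălinescu [24] to the reflexive case.

Section 2 collects preliminaries. The many-point bound is proved in Sect. 3 and the weak compactness in Sect. 4. Section 5 contains the existence theorems, the error bound for $f_\gamma$ and the counterexample. A convergent method is given in Sect. 6.

## 2 Notation and preliminary results

Let $A$ be maximal monotone. Then

$$\text{for each }(a,b)\in X\times X^*\text{ there is }(x,y)\in A\text{ with }\langle y-b,x-a\rangle\le0.\tag{5}$$

The Fitzpatrick function [6] of $A$ is

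$$\Phi_A(a,b):=\sup_{(x,y)\in A}\{\langle y,a\rangle+\langle b,x\rangle-\langle y,x\rangle\}=\langle b,a\rangle-\inf_{(x,y)\in A}\langle y-b,x-a\rangle .\tag{6}$$

It is convex and lower semicontinuous for the product of the weak and weak\* topologies. By maximality $\Phi_A(a,b)\ge\langle b,a\rangle$, with equality if and only if $(a,b)\in A$. The *dual gap function* is

$$g(a):=\Phi_A(a,0)=\sup_{(x,y)\in A}\langle y,a-x\rangle\in[0,+\infty].\tag{7}$$

**Lemma 1** *Let $A$ be maximal monotone and satisfy (2). Then $A$ also satisfies (2) with a continuous convex modulus $\psi$ such that $\psi(t)/t\to+\infty$ as $t\to+\infty$ and $\psi(3t)\ge\min\{\omega(t),t\}$ for $0<t\le1$.*

*Proof* For $z=(x,y)$ and $z'=(x',y')$ write $[z,z']:=\langle y-y',x-x'\rangle$. Let $z_1,z_2\in A$ and $d:=\|x_1-x_2\|$. Applying (5) at the midpoint of $z_1$ and $z_2$ and using the parallelogram identity, we obtain $z\in A$ with

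$$[z,z_1]+[z,z_2]\le\tfrac12[z_1,z_2].\tag{8}$$

One of $\|x-x_1\|$ and $\|x-x_2\|$ is at least $d/2$. By induction on $j$, it follows that $d\ge2^jt$ implies $[z_1,z_2]\ge2^j\omega(t)$. Hence

$$[z_1,z_2]\ge\frac{\omega(t)}{2t}(d-t)_+\quad\forall t>0.$$

By (8) again, if (2) holds with a convex nondecreasing function $\varphi$ in place of $\omega$, then it also holds with $4\varphi(\cdot/2)$. Therefore (2) holds with

$$\psi(d):=\max\Big\{\sup_{0<t\le1}\frac{\min\{\omega(t),t\}}{2t}(d-t)_+,\ \ \sup_{j=0,1,\dots}\frac{4^j\omega(1)}{2}(2^{-j}d-1)_+\Big\}.$$

This function is finite, convex and nondecreasing. It is at most $d/2$ for $d\le1$ and at least $\omega(1)d^2/32$ for $d\ge2$. The first supremum gives the bound on $\psi(3t)$. □

Passing from $\omega$ to $\psi$ preserves (a). Whenever $A$ is maximal monotone we therefore assume that $\omega$ itself is continuous, convex and superlinear. In particular $\omega^*(s):=\sup_{t\ge0}\{st-\omega(t)\}$ is finite for all $s\ge0$.

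The next lemma is known in other forms (compare [10]). We include the short proof.

**Lemma 2** *Let $S_0,\dots,S_l$ be subsets of equal cardinality of a finite set $D\subset\mathbb R$, and let $\eta>0$. There is a random strictly increasing map $\sigma:D\to\mathbb N$, with finitely many possible values, such that the law of each set $\sigma(S_k)$ is within $\eta$ of the law of $\sigma(S_0)$ in the $\ell_1$-norm.*

*Proof* Let $\Gamma$ be the family of subsets of $\mathbb N$ with $|S_0|$ elements. To each strictly increasing $\sigma$ associate the vector $(\delta_{\sigma(S_k)}-\delta_{\sigma(S_0)})_{k=1}^l\in\ell_1(\Gamma)^l$. It suffices to show that $0$ lies in the closed convex hull of these vectors. If it does not, separation gives bounded functions $\varphi_k:\Gamma\to\mathbb R$ with

$$\sum_{k=1}^l\big[\varphi_k(\sigma(S_k))-\varphi_k(\sigma(S_0))\big]\ge1\quad\text{for all }\sigma.$$

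By Ramsey's theorem there is an infinite set $M\subset\mathbb N$ such that each $\varphi_k$ oscillates by less than $1/l$ on the members of $\Gamma$ contained in $M$. Any $\sigma$ with values in $M$ gives a contradiction. □

We close this section with the classical results that will be used. Part (ii) of Proposition 1 combines the Eberlein–Šmulian theorem with Rosenthal's $\ell_1$-theorem.

**Proposition 1** *Let $C\subset X$ be bounded, closed and convex, but not weakly compact.*

(i) (James [12]) *There are $\theta>0$ and a sequence $(v_n)$ in $C$ such that, for every $N$, the convex hulls of $\{v_n:n\le N\}$ and $\{v_n:n>N\}$ are at distance at least $\theta$.*

(ii) (Rosenthal [23]) *If $X$ is weakly sequentially complete, there are $\theta>0$ and a sequence $(v_n)$ in $C$ such that $\|\sum\alpha_nv_n\|\ge\theta\sum|\alpha_n|$ for all finitely supported $(\alpha_n)$.*

**Proposition 2**

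(i) (Krein–Šmulian, see [5]) *A convex subset of $X^*$ is weak\* closed if its intersection with every closed ball centred at $0$ is weak\* closed.*

(ii) [20] *A monotone operator is bounded on a neighbourhood of each interior point of its domain.*

(iii) [22] *The subdifferential of a proper lower semicontinuous convex function on $X$ is maximal monotone.*

## 3 Dual gap functions

In this section $A$ is maximal monotone. We first show that (5) implies a matrix version of itself.

**Lemma 3** *Let $K$ be a symmetric positive definite $n\times n$ matrix, and let $(a_i,b_i)\in X\times X^*$ for $i=1,\dots,n$. Then there are $(x_i,y_i)\in A$ such that*

$$\sum_{i,j}K_{ij}\langle y_i-b_i,\ x_j-a_j\rangle\le0.\tag{9}$$

*Proof* The Cholesky factorization of $K^{-1}$ gives $K=T^{\top}T$ with $T$ lower triangular and invertible. The left-hand side of (9) equals

$$\sum_{k=1}^n\Big\langle\sum_{i\le k}T_{ki}(y_i-b_i),\ \sum_{j\le k}T_{kj}(x_j-a_j)\Big\rangle .$$

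The $k$th term has the form $T_{kk}^2\langle y_k-b',x_k-a'\rangle$, where $(a',b')$ is determined by the data and the pairs $(x_i,y_i)$ with $i<k$. By (5) we can choose the pairs successively so that every term is nonpositive. □

By a *network* we mean a finite set $V$ with weights $\pi_i>0$ and conductances $c_{ij}=c_{ji}\ge0$. Its matrix $K$ acts on scalar or vector families by

$$(Ka)_i:=\pi_ia_i+\sum_jc_{ij}(a_i-a_j).\tag{10}$$

This matrix is symmetric and positive definite. The following error bound does not presuppose that $A$ has a zero.

**Proposition 3** *Let $A$ satisfy (2), with $\omega$ continuous and convex. For any network and any $a,u\in X^V$ with $(Ka)_i=\pi_iu_i$ for all $i$, one has*

$$\mathcal E(a):=\frac12\sum_{i,j}c_{ij}\,\omega(\|a_i-a_j\|)\le\sum_i\pi_i\,g(u_i).\tag{11}$$

*Proof* The function $\mathcal E$ is convex and continuous on $X^V$, so it has a subgradient $\xi\in(X^*)^V$ at $a$. Put $b:=K^{-1}\xi$ and take $(x_i,y_i)\in A$ from Lemma 3. Expanding (9) and using (2) and (7), we get

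$$\begin{aligned}
0&\ge\sum_i\langle y_i,(Kx)_i-\pi_iu_i\rangle-\sum_i\langle\xi_i,x_i-a_i\rangle\\
&=\frac12\sum_{i,j}c_{ij}\langle y_i-y_j,x_i-x_j\rangle+\sum_i\pi_i\langle y_i,x_i-u_i\rangle-\sum_i\langle\xi_i,x_i-a_i\rangle\\
&\ge\mathcal E(x)-\sum_i\langle\xi_i,x_i-a_i\rangle-\sum_i\pi_ig(u_i)\\
&\ge\mathcal E(a)-\sum_i\pi_ig(u_i).\qquad\square
\end{aligned}$$

*Remark 1* The points $x_i$ need not be close to the $a_i$. The choice of $b$ is what makes their location irrelevant. For two vertices with $\pi_1=\pi_2=1$ and $c_{12}=1/2$, inequality (11) reads

$$\tfrac12\,\omega\big(\tfrac12\|u_1-u_2\|\big)\le g(u_1)+g(u_2).\tag{12}$$

In particular the level sets of $g$ are bounded.

## 4 Level sets

We shall show that a level set which is not weakly compact carries a network violating (11). The construction uses a dyadic measure and some piecewise linear maps of the kind that form Thompson's group [4].

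Fix integers $l\ge1$, $q\in\{1,l\}$ and $L\ge3$, and put $m:=4l$. A point of $(0,m)$ has *level* $j\ge1$ if it is an odd multiple of $2^{-j}$. Let $S$ be the set of points of levels $1,\dots,L$, and let $p$ be the probability measure on $S$ that gives mass $2^{1-j}/(mL)$ to each point of level $j$. Each level then has mass $1/L$, and each interval $(n,n+1)$ with $n=0,\dots,m-1$ has mass $1/m$.

Define $\phi:[0,3]\to[0,3]$ by $\phi(t)=2t$ on $[0,1]$ and $\phi(t)=(t+3)/2$ on $[1,3]$. For $k=1,\dots,l$, let $H_k$ be the increasing homeomorphism of $[0,m]$ given by

$$H_k(n+t)=n+\phi(t)\quad\text{for }t\in[0,3]\text{ and }n=k,\,k+3,\dots,k+3(q-1),$$

and equal to the identity elsewhere. Let $H_0$ be the identity. For $k\in\mathbb Z$ put

$$\beta_k:=\frac1q\min\{k_+,\,(l+1-k)_+\}^2 .$$

Thus $\beta_k=0$ unless $1\le k\le l$, and

$$W:=\sum_{k=1}^l\beta_k\ge\frac1q\int_0^l\min\{t,l-t\}^2\,dt=\frac{l^3}{12q}.$$

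Finally, define signed measures on $S$ by

$$\nu_k:=\big(1-(H_k^{-1})'\big)p,\qquad\tilde\nu_k:=(1-H_k')\,p,\qquad\tilde p:=p+\sum_{k=1}^l\beta_k(\nu_k+\tilde\nu_k).$$

All slopes lie in $\{1/2,1,2\}$, so $\|\nu_k\|_1\le1$ and $\|\tilde\nu_k\|_1\le1$. We write $H_\#p$ for the image of $p$ under $H$.

**Lemma 4** *The following assertions hold.*

(i) *If $H=H_k$ or $H=H_k^{-1}$, then $(H^{-1})'p$ is a probability measure and*
$$\|H_\#p-(H^{-1})'p\|_1\le4/L.\tag{13}$$

(ii) *$\tilde p$ is a probability measure.*

*Proof* (i) The derivative $(H^{-1})'$ is constant on each interval $(n,n+1)$ and has integral $m$ over $[0,m]$. This gives the first assertion.

Each affine piece of $H$ has the form $t\mapsto n'+2^s(t-n)$ with integers $n,n'$ and $s\in\{-1,0,1\}$. A point $t$ of level $j\in\{2,\dots,L-1\}$ on this piece is sent to a point of level $j-s$. Hence $H(t)\in S$ and

$$p(t)=2^{-s}p(H(t))=(H^{-1})'(H(t))\,p(H(t)).$$

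The two probability measures in (13) therefore agree on a set of mass $1-2/L$, and (13) follows.

(ii) By (i), $\tilde p$ has total mass $1$. On the three unit intervals of $[0,3]$ the function $2-\phi'-(\phi^{-1})'$ takes the values $-\frac12,\,1,\,-\frac12$. So on $(n+1,n+2)$ the density of $\tilde p$ with respect to $p$ is

$$1-\frac12\sum_{i=0}^{q-1}\big(\beta_{n-3i-1}-2\beta_{n-3i}+\beta_{n-3i+1}\big).$$

The sequences $k_+^2$ and $(l+1-k)_+^2$ have second differences at most $2$, and hence so does their minimum. Each bracket is therefore at most $2/q$, and the density is nonnegative. □

**Theorem 1** *Under Assumption 1, the set $C:=\{a\in X:g(a)\le r\}$ is weakly compact for every $r\ge0$.*

*Proof* The set $C$ is closed and convex, and by (12) it lies in a ball of some radius $R$ about $0$. Suppose that it is not weakly compact. In case (a), take $\theta$ and $(v_n)$ from Proposition 1(i) and put $q:=1$, $\delta:=\theta/(4l)$. In case (b), take them from Proposition 1(ii) and put $q:=l$, $\delta:=\theta/2$. We shall prove that

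$$W\omega(\delta)\le r\quad\text{for every }l\ge1.\tag{14}$$

In case (a) this gives $\omega(\theta/(4l))\le12r/l^3$ for all $l$, which contradicts (a) because $\omega$ is nondecreasing. In case (b) it gives $\omega(\theta/2)\le12r/l^2$ for all $l$, which contradicts $\omega(\theta/2)>0$.

*The network.* Apply Lemma 2 with $S_k:=H_k(S)$, $D:=\bigcup_{k=0}^lS_k$ and $\eta:=1/L$. Let $\sigma_k$ be the restriction of $\sigma\circ H_k$ to $S$, and let $\pi^k$ be its law. A strictly increasing map on $S$ is determined by its range, so $\|\pi^k-\pi^0\|_1\le1/L$. Put

$$\pi:=\frac1{l+1}\sum_{k=0}^l\pi^k,$$

and let $V$ be the support of $\pi$. The vertices $i\in V$ are thus strictly increasing maps from $S$ to $\mathbb N$. Define

$$c_{ij}:=\sum_{k=1}^l\beta_k\big[\Pr(\sigma_0=i,\sigma_k=j)+\Pr(\sigma_0=j,\sigma_k=i)\big].$$

Then

$$\|\pi^k-\pi\|_1\le\frac2L,\qquad\sum_{i,j}c_{ij}=2W,\qquad\sum_jc_{ij}=\sum_{k=1}^l\beta_k(\pi_i^0+\pi_i^k)\le(l+1)W\pi_i.\tag{15}$$

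For a map $\iota$ from a finite set into $\mathbb N$ and a signed measure $\nu$ on that set, write $v(\iota,\nu):=\sum_t\nu(t)\,v_{\iota(t)}$. Its norm is at most $R\|\nu\|_1$. For $i\in V$ put

$$a_i:=v(i,p),\qquad u_i:=v(i,\tilde p).$$

By Lemma 4(ii), $u_i\in C$.

*The edges are long.* We have $a_{\sigma_k}=v(\sigma,(H_k)_\#p)$ and $a_{\sigma_0}=v(\sigma\circ H_k,(H_k^{-1})_\#p)$. So (13) gives, for $k=1,\dots,l$,

$$\|a_{\sigma_0}-a_{\sigma_k}-v(\sigma_0,\nu_k)\|\le\frac{4R}L,\qquad\|a_{\sigma_k}-a_{\sigma_0}-v(\sigma_k,\tilde\nu_k)\|\le\frac{4R}L.\tag{16}$$

Consider any of the $q$ intervals $[n,n+3]$ in the definition of $H_k$. The measure $\nu_k$ is positive with mass $1/m$ on $(n,n+2)$, and negative with mass $-1/m$ on $(n+2,n+3)$. It vanishes outside these intervals.

In case (a), since $\sigma_0$ is increasing, $m\,v(\sigma_0,\nu_k)$ is a difference of points from the two convex hulls in Proposition 1(i), for some $N$. In case (b), $\|\nu_k\|_1=2l/m=1/2$. In both cases $\|v(\sigma_0,\nu_k)\|\ge\delta$, and hence

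$$\|a_i-a_j\|\ge\delta-4R/L\quad\text{whenever }c_{ij}>0.\tag{17}$$

*The network equation holds approximately.* By the definition of $c_{ij}$,

$$\sum_jc_{ij}(a_i-a_j)=\sum_{k=1}^l\beta_k\,\mathbb E\big[\mathbf 1_{\{\sigma_0=i\}}(a_{\sigma_0}-a_{\sigma_k})+\mathbf 1_{\{\sigma_k=i\}}(a_{\sigma_k}-a_{\sigma_0})\big].$$

By (16), this equals $\sum_k\beta_k[\pi_i^0\,v(i,\nu_k)+\pi_i^k\,v(i,\tilde\nu_k)]$ up to errors whose norms, summed over $i$, are at most $8WR/L$. Replacing $\pi^0_i$ and $\pi^k_i$ by $\pi_i$ adds at most $4WR/L$ to the total error, by (15), and turns the expression into $\pi_i(u_i-a_i)$. Thus $e_i:=(Ka)_i-\pi_iu_i$ satisfies

$$\sum_i\|e_i\|\le12WR/L.$$

*Correction.* Put $a':=a-K^{-1}e$, so that $(Ka')_i=\pi_iu_i$. The matrix $K^{-1}$ has nonnegative entries. Indeed, if $\alpha\in\mathbb R^V$ and $K\alpha\ge0$, then (10), evaluated at an index where $\alpha$ is smallest, shows that $\alpha\ge0$. Moreover $K\mathbf 1=\pi$ and $K$ is symmetric, so $\sum_i\pi_i(K^{-1})_{ij}=1$ for each $j$. It follows that

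$$\sum_i\pi_i\|a_i'-a_i\|\le12WR/L.$$

Together with (15) and (17), this yields

$$\frac1{2W}\sum_{i,j}c_{ij}\|a_i'-a_j'\|\ge\delta_L:=\delta-\frac{4R}L-\frac{12(l+1)WR}L .$$

For large $L$ we have $\delta_L>0$. Jensen's inequality and Proposition 3 then give

$$W\omega(\delta_L)\le\mathcal E(a')\le\sum_i\pi_ig(u_i)\le r.$$

The numbers $W$, $R$ and $\delta$ do not depend on $L$. Letting $L\to\infty$ proves (14). □

## 5 Existence and error bounds results

**Theorem 2** *Let $A$ satisfy Assumption 1, and let $B\subset X\times X^*$ be maximal monotone with $\operatorname{dom}A\cap\operatorname{int}\operatorname{dom}B\ne\emptyset$. Then for each $b\in X^*$ there is a unique $x\in X$ with*

$$b\in A(x)+B(x).$$

*This solution depends uniformly continuously on $b$, and $A+B$ is maximal monotone. In particular, taking $B=0$, the operator $A$ is surjective.*

*Proof* After translations we may assume that $(0,0)\in A\cap B$ and $0\in\operatorname{int}\operatorname{dom}B$. Then $\Phi_A\ge0$, $\Phi_B\ge0$, and $\langle y,x\rangle\ge\omega(\|x\|)$ on $A$. Hence

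$$\Phi_A(0,y)\le\omega^*(\|y\|)\quad\forall y\in X^*.\tag{18}$$

By Proposition 2(ii) there are $\varepsilon,\kappa>0$ such that $B(s)$ is nonempty and bounded in norm by $\kappa$ whenever $\|s\|\le\varepsilon$. Using these points in (6), we get

$$\Phi_B(x,z)\ge\varepsilon\|z\|-\kappa(\|x\|+\varepsilon)\quad\forall(x,z)\in X\times X^*.\tag{19}$$

Let $\Psi(x,y):=\max\{\Phi_A(x,y),\omega(\|x\|)\}$, and note that $\Psi(x,y)=\langle y,x\rangle$ on $A$. Fix $b\in X^*$ and define

$$\Theta(x,y,z):=\Psi(x,y)+\Phi_B(x,z)-\langle b,x\rangle,\qquad\mu(w):=\inf\{\Theta(x,y,z):x\in X,\ y+z=w\}.$$

The function $\mu$ is convex on $X^*$. It is finite, because $\Theta\ge-\omega^*(\|b\|)$ and $\Theta(0,w,0)\le\omega^*(\|w\|)$.

We claim that the infimum is attained and that $\mu$ is weak\* lower semicontinuous. For $t\in\mathbb R$ and $\rho>0$ consider

$$Z:=\{(x,y,z):\Theta(x,y,z)\le t,\ \|y+z\|\le\rho\}.$$

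This set is closed for the weak topology in $x$ and the weak\* topologies in $y$ and $z$. On $Z$ we have $\omega(\|x\|)-\|b\|\|x\|\le t$, so $x$ is bounded. Hence the nonnegative quantities $\Psi(x,y)$ and $\Phi_B(x,z)$ are bounded. By (19) $z$ is bounded, and then so is $y$. By convexity and (18),

$$g(x/2)\le\tfrac12\Phi_A(x,y)+\tfrac12\Phi_A(0,-y)$$

is bounded on $Z$ as well. Theorem 1 and Alaoglu's theorem now show that $Z$ is compact. It follows that the infimum is attained and that $\{w:\mu(w)\le t,\ \|w\|\le\rho\}$, the image of $Z$ under $(x,y,z)\mapsto y+z$, is weak\* compact. Proposition 2(i) proves the claim.

Next we show that $\mu(b)\le0$. Otherwise $\mu$ has a weak\* continuous affine minorant that is positive at $b$. That is, there are $a\in X$ and $\delta>0$ with

$$\mu(w)\ge\delta+\langle w-b,a\rangle\quad\forall w\in X^*.\tag{20}$$

For $s\in X$ put

$$\chi(s):=\inf_{x,y,z}\big\{\Psi(x,y)+\Phi_B(x+s,z)-\langle y+z,a\rangle-\langle b,x-a\rangle\big\}.$$

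This function is convex, and $\chi(0)\ge\delta$ by (20). Taking $x=0$, $y=0$ and $z\in B(s)$ shows that $\chi$ is bounded above for $\|s\|\le\varepsilon$. Hence $\chi$ has a subgradient $\zeta\in X^*$ at $0$, and $\chi(s)\ge\delta+\langle\zeta,s\rangle$ for all $s$. For $(x,y)\in A$, $(x',z)\in B$ and $s=x'-x$, this gives

$$\langle y-(b-\zeta),\,x-a\rangle+\langle z-\zeta,\,x'-a\rangle\ge\delta .$$

By (5), applied to $A$ and to $B$, both terms on the left can be made nonpositive. This contradiction proves that $\mu(b)\le0$.

Consequently there are $x,y,z$ with $y+z=b$ and

$$\Phi_A(x,y)+\Phi_B(x,z)\le\langle y,x\rangle+\langle z,x\rangle .$$

This forces $(x,y)\in A$ and $(x,z)\in B$, which proves existence.

If $x,x'$ are solutions for $b,b'$ and $d:=\|x-x'\|$, then $\omega(d)\le\|b-b'\|\,d$. Since $\omega(d)/d$ is positive and nondecreasing for $d>0$, the solution $x(b)$ is unique and uniformly continuous in $b$.

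Finally, suppose that $\langle b'-b,x(b')-a\rangle\ge0$ for all $b'\in X^*$. Taking $b'=b+tw$ and letting $t\downarrow0$ gives $\langle w,x(b)-a\rangle\ge0$ for all $w\in X^*$. So $a=x(b)$, and $A+B$ is maximal monotone. □

**Corollary 1** *Let $A$ satisfy Assumption 1.*

(i) *$A$ is of Gossez's dense type (D), and the closure of $\operatorname{dom}A$ is convex.*

(ii) *If $\operatorname{dom}A$ has an interior point, then $X$ is reflexive.*

(iii) *If $B$ is maximal monotone and the domain of one of $A$, $B$ meets the interior of the domain of the other, then $A+B$ is maximal monotone.*

*Proof* By [16], a maximal monotone $A$ is of type (D) if $\inf_{(x,y)\in A}\langle y-b,x-a\rangle\le0$ for all $(a,b)\in X^{**}\times X^*$. Surjectivity gives this, since we can take $y=b$.

By (2), $g(a)\le\omega^*(\|b\|)$ for $(a,b)\in A$. So $g$ is finite on the convex hull of $\operatorname{dom}A$. For $a$ in that hull and $t>0$, apply Theorem 2 with $B=\partial(t\|\cdot-a\|)$ and $b=0$. We obtain $(x,y)\in A$ with $t\|x-a\|=\langle y,a-x\rangle\le g(a)$. Letting $t\to\infty$ completes the proof of (i).

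For (ii), the sets $\{g\le r\}$, $r\in\mathbb N$, cover $\operatorname{dom}A$. By Baire's theorem one of them contains a closed ball, which is weakly compact by Theorem 1.

For (iii), one case is Theorem 2. In the other case $X$ is reflexive by (ii), and the assertion is Rockafellar's theorem [21]. □

*Remark 2* Maximality is needed in an essential way. In $X=\ell_1$ let $e_n$ be the unit vectors, and let $y_n\in\ell_\infty$ have entries $0$ before position $n$, $-1$ at position $n$, and $-6$ afterwards. Then $\langle y_n-y_k,e_n-e_k\rangle=4=\|e_n-e_k\|^2$ for $n\ne k$. However, $\langle y_n,e_n-a\rangle\to-1$ for every $a\in\ell_1$. So the strongly monotone set $\{(e_n,y_n)\}$ has no monotone extension with a zero.

We now return to (1). Call $F$ *radially continuous* if $t\mapsto\langle F(x+t(x'-x)),x'-x\rangle$ is continuous on $[0,1]$ for all $x,x'\in P$. The following fact is standard (see [21]).

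**Lemma 5** *If $F$ is monotone and radially continuous, then $F+N_P$ is maximal monotone.*

*Proof* Suppose that $\langle F(x)+z-b,x-a\rangle\ge0$ for all $x\in P$ and $z\in N_P(x)$. Since $N_P(x)$ is a cone, $\langle z,x-a\rangle\ge0$ for all such $x$ and $z$. By Proposition 2(iii), $N_P$ is maximal monotone, so $a\in P$. Now take $z=0$ and $x=a+t(x'-a)$ with $x'\in P$, and let $t\downarrow0$. This gives $b-F(a)\in N_P(a)$. □

**Theorem 3** *Let $F$ be radially continuous and uniformly monotone with modulus $\omega$, and suppose that (a) or (b) holds. Then VIP$(F,P)$ has a unique solution $x^*$. For $\gamma>0$, $\tau\in P\setminus\{x^*\}$ and $d:=\|\tau-x^*\|$,*

$$f_\gamma(\tau)\ge\frac12\min\Big\{\omega(d),\frac{\omega(d)^2}{\gamma d^2}\Big\}.\tag{21}$$

*In particular, (4) holds in every Banach space for every radially continuous, strongly monotone $F$.*

*Proof* By Lemma 5, $F+N_P$ satisfies Assumption 1. Theorem 2 gives existence and uniqueness. By (1) and (2), $\langle F(\tau),\tau-x^*\rangle\ge\omega(d)$. Taking $x=\tau+s(x^*-\tau)$ in (3), with $s=\min\{1,\omega(d)/(\gamma d^2)\}$, gives (21). □

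The next result shows that (a) is the exact condition for existence in all Banach spaces.

**Theorem 4** *Suppose that $X$ contains an isomorphic copy of $c_0$, and let $\omega$ be a modulus violating (a). Then there are a nonempty bounded closed convex set $P\subset X$ and a radially continuous map $F:P\to X^*$, uniformly monotone with modulus $\omega$, such that $\inf_Pf_\gamma>0$ for every $\gamma>0$. Thus $F+N_P$ is maximal monotone, satisfies (2), and has no zero.*

*Proof* First let $X=c_0$ and $P:=\{x\in c_0:1\ge x_1\ge x_2\ge\cdots\}$. For $h\in c_0$, let $\hat h$ be the piecewise linear interpolant on $[0,\infty)$ with $\hat h(0)=0$ and $\hat h(n)=h_n$. For $x\in P$, let $z_x$ be the piecewise linear interpolant with $z_x(0)=0$ and $z_x(n)=1-x_n$. It is nondecreasing and tends to $1$. Define

$$\langle F(x),h\rangle:=-\int_0^\infty\hat h\,d(z_x^2).$$

Then $\|F(x)\|\le1$, and $F$ is polynomial along segments, hence radially continuous.

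Let $x,x'\in P$, $h:=x-x'$ and $s:=z_x+z_{x'}$. Then $\hat h=z_{x'}-z_x$, so $|d\hat h|\le ds$. Since $\hat h$ vanishes at $0$ and at infinity, integration by parts gives

$$\langle F(x)-F(x'),h\rangle=\int\hat h\,d(s\hat h)=\frac12\int\hat h^2\,ds\ge\frac12\int\hat h^2\,|d\hat h|\ge\frac13\|h\|_\infty^3 .$$

Let $x^N\in P$ have its first $N$ entries equal to $1$ and the others equal to $0$. By dominated convergence, for every $x\in P$,

$$\lim_{N\to\infty}\langle F(x),x-x^N\rangle=\int z_x\,d(z_x^2)=\frac23 .$$

Since $P$ is bounded, moving a fixed small fraction of the way from $x$ to $x^N$ in (3) gives a positive lower bound for $f_\gamma$ on $P$.

For general $X$, transport $P$ and $F$ by the isomorphism and extend each functional $F(x)$ by the Hahn–Banach theorem. Pairings with $P-P$ are unchanged. As (a) fails, $\omega(t)/t^3$ is bounded on $(0,\operatorname{diam}P]$, so a positive multiple of $F$ has modulus $\omega$. The last assertion follows from Lemma 5, because $f_\gamma$ vanishes at any solution. □

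A Banach lattice is weakly sequentially complete if and only if it contains no isomorphic copy of $c_0$ [15, Theorem 1.c.4]. Theorems 2 and 4 therefore settle the question for lattices.

**Corollary 2** *Let $X$ be a Banach lattice and $\omega$ a modulus. Every maximal monotone operator on $X$ satisfying (2) is surjective if and only if (a) or (b) holds.*

## 6 A simplicial decomposition method

In a general Banach space the supremum in (3) need not be attained, so the descent direction of [18] may not exist. We use approximate maximizers instead, within the simplicial decomposition scheme of [13]. Fix $\gamma>0$.

**Algorithm**

*Step 1.* Choose $w_0\in P$ and set $k=0$.

*Step 2.* Let $\tau_k$ solve the finite-dimensional problem VIP$(F,Q_k)$, where $Q_k:=\operatorname{conv}\{w_0,\dots,w_k\}$. If $f_\gamma(\tau_k)=0$, stop.

*Step 3.* Choose $w_{k+1}\in P$ such that

$$\langle F(\tau_k),\tau_k-w_{k+1}\rangle-\frac\gamma2\|w_{k+1}-\tau_k\|^2\ge\frac12f_\gamma(\tau_k).\tag{22}$$

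Increase $k$ by one and go to Step 2.

**Theorem 5** *In the setting of Theorem 3, suppose that $F$ is norm continuous. Then either the algorithm stops at $x^*$, or $f_\gamma(\tau_k)\to0$ and $\|\tau_k-x^*\|\to0$.*

*Proof* If the algorithm stops, then $\tau_k=x^*$ by (21). Suppose that it does not stop. By Lemmas 1 and 5 we may take $\omega$ convex. Let $Q$ be the closure of $\bigcup_kQ_k$. By Theorem 3, VIP$(F,Q)$ has a solution $\bar x$.

Choose $u_k\in Q_k$ with $u_k\to\bar x$, and put $d_k:=\|u_k-\tau_k\|$. The variational inequalities for $\tau_k$ and $\bar x$ give

$$\omega(d_k)\le\langle F(u_k),u_k-\tau_k\rangle\le\|F(u_k)-F(\bar x)\|\,d_k+\langle F(\bar x),u_k-\bar x\rangle .$$

Since $\omega(d)/d$ is positive and nondecreasing, $d_k\to0$. Hence $\tau_k\to\bar x$.

By (22), $\|w_{k+1}-\tau_k\|\le2\|F(\tau_k)\|/\gamma$, which is bounded. As $w_{k+1}\in Q$, we obtain

$$\tfrac12f_\gamma(\tau_k)\le\langle F(\tau_k)-F(\bar x),\tau_k-w_{k+1}\rangle+\langle F(\bar x),\tau_k-\bar x\rangle\to0 .$$

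The right-hand side of (21) is positive and nondecreasing in $d$, so $\tau_k\to x^*$. □

*Remark 3* As in [18], the value $f_\gamma(\tau_k)$ bounds the distance from the current iterate to the solution. We claim no rate of convergence. We also leave open the existence question for moduli violating (a) in spaces that are not weakly sequentially complete and contain no copy of $c_0$, such as the James space.
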